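# HOW MANY ROUGH EQUATIONS MAKE THE HÖLDER ORDER OF NEWTON'S METHOD EXACT AT EVERY ROOT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $0<p<1$. For a system of $d$ equations with a $p$-Hölder derivative, the semilocal theory of Newton's method gives the order $1+p$. Call a root slow if the error after every step started near it is at least a fixed multiple of the $(1+p)$-th power of the error before. We prove that if all but $m$ equations have a locally Lipschitz derivative, then the slow roots obtained by varying the right-hand side form a set of packing dimension at most $m(1+(d+1)p)$. Conversely, for every $d\ge\lfloor1/p\rfloor+2$ we construct a system with only $\lfloor1/p\rfloor+2$ nonlinear equations for which all roots are slow. For large $d$, this determines the least number of rough equations to within one (two if $1/p$ is an integer). With no restriction on $m$, we show in the Euclidean norm that the underlying Taylor estimate improves, at some pair of points, by a factor $O((pd^2\log 2d)^{1/5})$.

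**KEYWORDS:** Newton's method; Hölder continuity; majorizing sequence; lower error bound; packing dimension.

**AMS Subject Classification:** 65H10, 65J15, 49M15, 26B35, 28A78

## 1. INTRODUCTION

We are concerned with a system of $d$ equations in $d$ unknowns,
$$F(x)=b, \tag{1.1}$$
where $F$ is continuously differentiable on an open set $\mathbf D\subseteq\mathbb R^d$, and with Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)-b),\qquad n=0,1,2,\dots \tag{1.2}$$

If $F'$ is Hölder continuous with exponent $p\in(0,1)$, the method has order at least $1+p$ near a regular root [4, 8, 11]. Argyros and Khattri [1] bound its errors by a majorizing sequence of that order. They illustrate the bounds on a system with $d=100$ and $p=1/2$. That system is analytic near its positive solution, so convergence there is quadratic if the solution is regular. One may therefore ask whether the bounds can always be improved, at least for most right-hand sides $b$.

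The sharpness results known to us do not decide this. Scalar examples such as $t^{5/3}-t$ show that the order can be exact at one root [5, Example 2]. The tightness result for Lipschitz derivatives in [12, Theorem 11] also concerns one root. The slow examples of [3, 15] are built by interpolation along a prescribed sequence of iterates.

We show that the answer depends on the number $m$ of *rough* equations, meaning those whose derivative is not locally Lipschitz.

- If $m(1+(d+1)p)<d$, then near almost every root some Newton steps have order higher than $1+p$ (Theorem 3.4).
- If $d\ge m=\lfloor1/p\rfloor+2$, there is a system on which the order is exactly $1+p$ for every $b$ and every start other than the root. For small first steps, the a priori bound of [1] then loses at most one iteration (Theorem 3.5).
- If all equations may be rough, we obtain a weaker restriction. In the Euclidean norm, the Taylor estimate behind the bounds can be attained everywhere up to a fixed factor only if $pd^2\log 2d$ is bounded below (Theorem 3.9).

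The construction is a lacunary sum of the kind used for snowflake embeddings by Assouad [2]. Keeping new oscillations orthogonal to slowly varying vectors is an idea of Nash [9], which Tao [14] used for such embeddings. Here we must bound a Taylor remainder from below, with fewer components than variables. The proof of Theorem 3.9 uses the heat flow, as Hytönen and Naor [6] do for quantitative differentiation, together with directional porosity, familiar from [10].

Section 2 recalls the error bounds and fixes the terminology. The results are proved in Section 3. Section 4 gives examples, including the system of [1].

## 2. Preliminaries

Throughout, $p\in(0,1)$. We write $U(x,r)$ for an open ball, $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the real inner product. For a differentiable map $G$, put
$$R_G(x,y)=G(y)-G(x)-G'(x)(y-x).$$

The conditions used in [1], on a ball about $x_0$, are
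$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|^p, \tag{2.1}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|^p. \tag{2.2}$$
Integrating (2.2) gives the Taylor estimate
$$\|F'(x_0)^{-1}R_F(x,y)\|\le\frac{\ell}{1+p}\|x-y\|^{1+p}. \tag{2.3}$$
With $\eta=\|x_1-x_0\|$, define
$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^{1+p}}{(1+p)(1-\ell_0t_{n+1}^p)}. \tag{2.4}$$

Suppose that $t_n$ increases to $t^\star<\ell_0^{-1/p}$ and that the ball contains $\overline U(x_0,t^\star)$. Since $F(x_{n+1})-b=R_F(x_n,x_{n+1})$, the Banach lemma and (2.3) give $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ by induction. Hence $x_n$ converges to a root $x^\star$, and
$$\|x_n-x^\star\|\le t^\star-t_n. \tag{2.5}$$
These are the bounds of [1, Theorem 3.5].

Now let $F'$ be invertible on $\mathbf D$. Each $y\in\mathbf D$ solves (1.1) for $b=F(y)$. The corresponding Newton step $N_y$ satisfies
$$N_y(x)-y=F'(x)^{-1}R_F(x,y). \tag{2.6}$$
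We call $y$ a *$p$-slow root* if
$$\liminf_{x\to y}\frac{\|N_y(x)-y\|}{\|x-y\|^{1+p}}>0,$$
and denote the set of these points by $S_p(F)$. It does not depend on the norm.

We say that $F$ has *at most $m$ rough equations* if $F=A+G$, where $A'$ is locally Lipschitz and $G$ takes values in a subspace of dimension $m$.

## 3. Sharpness analysis

We begin with three auxiliary results. The first limits the size of a set on which a Taylor remainder is large.

**Lemma 3.1.** *Let $G$ be a map from a ball in $\mathbb R^d$ to $\mathbb R^m$ with bounded derivative. Let $c>0$, and let $Z$ be a subset of the ball such that*
$$|R_G(x,y)|\ge c|x-y|^{1+p}\quad\text{for all }x,y\in Z.$$
*Then the upper box dimension of $Z$ is at most $m(1+(d+1)p)$.*

*Proof.* Let $0<r\le1$. The range of $G'$ is a bounded set of $m\times d$ matrices. Cover it by $O(r^{-mdp})$ balls of radius $cr^p/4$, with centers in that range. For each center $X$, cover the bounded range of $x\mapsto G(x)-Xx$ by $O(r^{-m(1+p)})$ sets of diameter at most $cr^{1+p}/4$.

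Assign to each $x\in Z$ a center $X$ whose ball contains $G'(x)$, and a set of the second cover containing $G(x)-Xx$. If $x$ and $y$ receive the same pair and $|x-y|\ge r$, then
$$|R_G(x,y)|\le|(G(y)-Xy)-(G(x)-Xx)|+|(X-G'(x))(y-x)|\le\frac c2|x-y|^{1+p}.$$
This contradicts the hypothesis. So $Z$ splits into $O(r^{-mdp-m(1+p)})$ sets of diameter at most $r$. $\square$

A periodic scalar function cannot be strictly convex. With two components, some combination of the Hessians can be positive definite at each point, whatever the number of variables. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.2.** *For every $d\ge1$ there are smooth maps $w,u:\mathbb R^d\to\mathbb C$, $2\pi$-periodic in each variable, such that $|u|=1$ and*
$$\langle u(\theta),w''(\theta)[h,h]\rangle>0\quad\text{for all }\theta\text{ and all }h\ne0. \tag{3.1}$$

*Proof.* For $d=1$, take $u(t)=e^{it}$ and $w=-u$.

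Suppose that $w,u$ have been found in dimension $d$. By compactness, the form in (3.1) is at least $2\beta|h|^2$ for some $\beta>0$. For $a>0$, put
$$\gamma(t)=-i\sin t-\frac a4\cos2t,\qquad z(t)=1+2ia\sin t.$$
Then
$$\langle z(t),\gamma''(t)\rangle=a\cos2t+2a\sin^2t=a.$$
Fix $a$ so small that $\langle u(\theta)z(t),w''(\theta)[h,h]\rangle\ge\beta|h|^2$ for all $\theta,t,h$. Define
$$\tilde w(\theta,t)=w(\theta)+\varepsilon u(\theta)\gamma(t),\qquad \tilde u(\theta,t)=u(\theta)z(t).$$
With $C$ independent of $\varepsilon>0$, we have
$$\langle\tilde u,\tilde w''[(h,s),(h,s)]\rangle\ge(\beta-C\varepsilon)|h|^2-2C\varepsilon|h||s|+a\varepsilon s^2.$$
The right side is positive definite when $C^2\varepsilon<a(\beta-C\varepsilon)$, which holds for small $\varepsilon$. Dividing $\tilde u$ by its modulus completes the induction. $\square$

**Lemma 3.3.** *Let $d\ge1$ and $m=\lfloor1/p\rfloor+2$. There are $c,r>0$ and a map $G:\mathbb R^d\to\mathbb R^m$ with bounded, $p$-Hölder derivative such that*
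$$|R_G(x,y)|\ge c|x-y|^{1+p}\quad\text{whenever }|x-y|\le r. \tag{3.2}$$

*Proof.* Note that $m\ge3$ and $(m-1)p>1$. Let $e_1,\dots,e_m$ be the standard basis, and identify $\mathbb C$ with the span of $e_1,e_2$. Take $w,u$ from Lemma 3.2. By periodicity and continuity, there are $\beta>0$ and $r\in(0,1]$ such that
$$\langle u(\theta),w''(\theta')[h,h]\rangle\ge2\beta|h|^2\quad\text{if }|\theta-\theta'|\le r. \tag{3.3}$$

Define an orthogonal matrix $V(\theta)$ by
$$Ve_1=iu(\theta),\quad Ve_2=e_m,\quad Ve_3=u(\theta),\quad Ve_j=e_{j-1}\ \ (4\le j\le m).$$
For a parameter $\lambda\ge2$, set
$$E_0=I,\qquad E_{k+1}(x)=E_k(x)V(\lambda^kx),$$
$$w_k(x)=E_k(x)w(\lambda^kx),\qquad u_k(x)=E_k(x)u(\lambda^kx).$$
For $1\le j\le m-2$ we have $u_k=E_{k+j}e_{j+2}$, while $w_{k+j}$ lies in $E_{k+j}\mathbb C$. Therefore
$$\langle u_k(x),w_{k+j}(x)\rangle=0\qquad(1\le j\le m-2). \tag{3.4}$$

Below, $C$ denotes constants independent of $\lambda$, of the indices and of the points. The factors of $E_k$ are orthogonal, and $\sum_{j<k}\lambda^j\le2\lambda^{k-1}$. The product rule thus gives, for $s=0,1,2$,
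$$\|E_k^{(s)}\|\le C\lambda^{s(k-1)},\qquad \|w_k^{(s)}\|+\|u_k^{(s)}\|\le C\lambda^{sk}, \tag{3.5}$$
and also
$$\|w_k''(x)-\lambda^{2k}E_k(x)w''(\lambda^kx)\|\le C\lambda^{2k-1}. \tag{3.6}$$

Put
$$G=\sum_{k=0}^\infty\lambda^{-(1+p)k}w_k.$$
By (3.5), $G'$ exists and is bounded, and
$$\|G'(x)-G'(y)\|\le C\sum_{k\ge0}\lambda^{-pk}\min\{1,\lambda^k|x-y|\}\le C|x-y|^p.$$

To prove (3.2), let $h=y-x$ with $0<|h|\le r$. Choose $k\ge0$ so that
$$r\lambda^{-k-1}<|h|\le r\lambda^{-k}.$$
In particular, $|h|\le C\lambda^{k+1}|h|^2$. Write
$$\Lambda=\lambda^{(1-p)k}|h|^2,\qquad T_j=\lambda^{-(1+p)j}\langle u_k(x),R_{w_j}(x,y)\rangle.$$
We estimate $T_j$ in four ranges.

*The term $j=k$.* For $z$ on the segment $[x,y]$, (3.5) gives $\|E_k(z)-E_k(x)\|\le C/\lambda$. By (3.3) and (3.6),
$$\langle u_k(x),w_k''(z)[h,h]\rangle\ge(2\beta-C/\lambda)\lambda^{2k}|h|^2.$$
Taylor's formula yields $T_k\ge(\beta-C/\lambda)\Lambda$.

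*The terms $j<k$.* The second derivative bounds give
$$\sum_{j<k}|T_j|\le C\sum_{j<k}\lambda^{(1-p)j}|h|^2\le C\lambda^{p-1}\Lambda.$$

*The terms $k<j\le k+m-2$.* By (3.4), the function $\varphi(z)=\langle u_k(x),w_j(z)\rangle$ equals $\langle u_k(x)-u_k(z),w_j(z)\rangle$. Hence $|\varphi(z)|\le C\lambda^k|z-x|$. It follows that $\varphi(x)=0$ and $\|\varphi'(x)\|\le C\lambda^k$, so $|R_\varphi(x,y)|\le C\lambda^k|h|$. Thus
$$\sum_{j=k+1}^{k+m-2}|T_j|\le C\lambda^{-(1+p)(k+1)}\lambda^k|h|\le C\lambda^{-p}\Lambda.$$

*The terms $j\ge k+m-1$.* The first derivative bounds give
$$\sum_{j\ge k+m-1}|T_j|\le C\lambda^{-p(k+m-1)}|h|\le C\lambda^{1-(m-1)p}\Lambda.$$

Each error is bounded by $C\Lambda$ times a negative power of $\lambda$. Fix $\lambda$ so large that their sum is at most $\beta\Lambda/2$. Then
$$|R_G(x,y)|\ge\sum_jT_j\ge\frac\beta2\Lambda\ge\frac\beta2\Big(\frac r\lambda\Big)^{1-p}|h|^{1+p}.\qquad\square$$

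We can now prove the two main theorems. The first needs no Hölder condition.

**Theorem 3.4.** *Let $F:\mathbf D\to\mathbb R^d$ be continuously differentiable, with invertible derivative and at most $m\ge1$ rough equations. Then the packing dimension of $S_p(F)$ is at most*
$$m(1+(d+1)p).$$
*In particular, if $0<q<\dfrac{d-m}{m(d+1)}$, then*
$$\liminf_{x\to y}\frac{\|N_y(x)-y\|}{\|x-y\|^{1+q}}=0\quad\text{for almost every }y\in\mathbf D.$$

*Proof.* Write $F=A+G$ as in Section 2. Locally $R_A(x,y)=O(|x-y|^2)$. So, by (2.6), for each $y\in S_p(F)$ there is a positive integer $k$ such that
$$|R_G(x,y)|\ge k^{-1}|x-y|^{1+p}\quad\text{for all }x\in\mathbf D\text{ with }|x-y|\le1/k.$$
Let $Z_k$ be the set of points $y$ with this property. Cover $\mathbf D$ by countably many balls of diameter at most $1/k$ whose closures lie in $\mathbf D$. Lemma 3.1 applies to the part of $Z_k$ in each ball. Thus $S_p(F)$ is covered by countably many sets of upper box dimension at most $m(1+(d+1)p)$, which proves the first assertion.

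For the second, note that $q<1$ and $m(1+(d+1)q)<d$. Hence $S_q(F)$ is a null set. $\square$

**Theorem 3.5.** *Let $d\ge\lfloor1/p\rfloor+2$, and give $\mathbb R^d$ any norm. There is a diffeomorphism $F$ of $\mathbb R^d$, all but $\lfloor1/p\rfloor+2$ of whose components are linear, and there are positive constants $\ell_0,\ell,a,a',\eta_0$, such that the following hold for all $b,x_0\in\mathbb R^d$.*

*(a) Conditions (2.1) and (2.2) hold on $\mathbb R^d$, and (1.2) converges to $x^\star=F^{-1}(b)$.*

*(b) Whenever $\|x_n-x^\star\|\le1$,*
$$a\|x_n-x^\star\|^{1+p}\le\|x_{n+1}-x^\star\|\le a'\|x_n-x^\star\|^{1+p}.$$
*In particular, $S_p(F)=\mathbb R^d$.*

*(c) If $0<\eta=\|x_1-x_0\|\le\eta_0$, then the sequence (2.4) converges, and*
$$t^\star-t_{n+1}\le\|x_n-x^\star\|\le t^\star-t_n\qquad(n=0,1,2,\dots). \tag{3.7}$$

*Proof.* Regard the map $G$ of Lemma 3.3 as taking values in the first $\lfloor1/p\rfloor+2$ coordinates of $\mathbb R^d$. After rescaling its argument and its values, we may assume that $\|G'\|\le1/5$ and that (3.2) holds in the given norm for $\|x-y\|\le1$, with a new $c>0$.

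Put $F(x)=x+G(x)$. This is a diffeomorphism by the contraction principle and the inverse function theorem. We have $\|F'\|\le6/5$ and $\|F'(x)^{-1}\|\le5/4$. So (2.1) and (2.2) hold with $\ell_0=\ell$ equal to $5/4$ times the Hölder constant of $G'$.

Let $\epsilon_n=\|x_n-x^\star\|$. Since $R_F=R_G$ and $\|R_G(x,y)\|\le\frac25\|x-y\|$, identity (2.6) gives $\epsilon_{n+1}\le\epsilon_n/2$. This proves (a). The same identity gives (b), with $a=5c/6$ and $a'=\ell/(1+p)$.

For (c), let $\delta_n=t_{n+1}-t_n$ and $K=2\ell/(1+p)$. Choose $\sigma\in(0,1/2]$ with $K\sigma^p\le a$. Then choose $\eta_0$ so that
$$2\eta_0\le1,\qquad\ell_0(2\eta_0)^p\le\tfrac12,\qquad K\eta_0^p\le\tfrac23\sigma.$$
Induction in (2.4) gives $t_n\le2\eta$ and $\delta_{n+1}\le K\delta_n^{1+p}\le\delta_n/2$. So $t_n$ converges, and the upper bound in (3.7) is (2.5).

From $\epsilon_1\le\epsilon_0/2$ we get $\frac23\eta\le\epsilon_0\le2\eta\le1$. Hence $\delta_1\le\sigma\epsilon_0$. If $\delta_{n+1}\le\sigma\epsilon_n$, then by (b)
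$$\delta_{n+2}\le K\sigma^{1+p}\epsilon_n^{1+p}\le\sigma a\epsilon_n^{1+p}\le\sigma\epsilon_{n+1}.$$
Therefore $t^\star-t_{n+1}\le2\delta_{n+1}\le\epsilon_n$ for every $n$. $\square$

**Corollary 3.6.** *Let $d\ge\lfloor1/p\rfloor+2$. Let $m(p,d)$ be the least number of rough equations in a system with invertible, $p$-Hölder derivative whose $p$-slow roots have positive measure. Then*
$$\frac{d}{1+(d+1)p}\le m(p,d)\le\lfloor1/p\rfloor+2. \tag{3.8}$$
*The same bounds hold if every root is required to be $p$-slow. If $d>k(1+p)/(1-kp)$, where $k=\lceil1/p\rceil-1$, then*
$$\lceil1/p\rceil\le m(p,d)\le\lfloor1/p\rfloor+2.$$

*Proof.* Theorems 3.4 and 3.5 give (3.8). The last condition on $d$ says that the left side of (3.8) exceeds $k$. $\square$

**Remark 3.7.** By (3.7), no valid error bound for the operator of Theorem 3.5 gains more than one iteration over (2.5) when $\eta\le\eta_0$, for any right-hand side. Theorem 3.4, on the other hand, concerns individual steps. It does not assert that a whole Newton sequence has higher order.

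For $m=d$, Theorem 3.4 gives no information. In that case we can still show that the *constant* in (2.3) is not attained everywhere, even up to a fixed factor, when $p$ is small compared with $1/(d^2\log 2d)$. In the rest of this section the norms are Euclidean, and $C$ denotes absolute constants.

**Lemma 3.8.** *Let $Q=[0,4d]^d$, and let $G:Q\to\mathbb R^d$ be continuously differentiable with $\|G'\|\le1$. Suppose that $0<\kappa\le1$, $N>0$ and*
$$|R_G(x,y)|\ge\kappa|x-y|\quad\text{whenever }e^{-N}\le|x-y|\le1. \tag{3.9}$$
*Then $N\le C\kappa^{-5}d^2\log2d$.*

*Proof.* Extend $G$ by even reflections to a $1$-Lipschitz map of period $8d$ in each variable. Let $\mu$ be normalized Lebesgue measure on $Q$. The matrix norms integrated below are invariant under the reflections, so their means over $Q$ and over a period cell agree.

Let $P_t$ be convolution with the centered Gaussian of covariance $(t^2/d)I$, and let $M_t=(P_tG)'=P_t(G')$. Then
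$$|P_tG-G|\le t,\qquad\|M_t\|\le1,\qquad\|M_t(x)-M_t(y)\|\le\frac{\sqrt d}{t}|x-y|. \tag{3.10}$$
The last bound holds because the derivative of the Gaussian density in a unit direction has $L^1$ norm at most $\sqrt d/t$.

Put $\varepsilon=\kappa/32$ and $q=\varepsilon/(2\sqrt d)$. Let $n$ be the least integer such that
$$(3/\varepsilon)^de^{-\varepsilon(n-3)/6}\le\tfrac14. \tag{3.11}$$
Thus $4\le n\le Cd\varepsilon^{-1}\log(1/\varepsilon)$. Let $J=\lfloor N/(n\log(1/q))\rfloor$. We shall prove that
$$J\le Cd\varepsilon^{-3}. \tag{3.12}$$
This suffices, since $N\le(J+1)n\log(1/q)$. We may assume $J\ge1$.

*Step 1: a range of scales on which $M_t$ changes little.* The Fourier multiplier of $P_t$ lies in $[0,1]$ and is monotone in $t$. By Parseval's identity, with the Hilbert–Schmidt norm,
$$\sum_{i=0}^{J-1}\int\|M_{q^{(i+1)n}}-M_{q^{in}}\|_{HS}^2\,d\mu\le\int\|G'\|_{HS}^2\,d\mu\le d.$$
Choose an index $i$ whose term is at most $d/J$. Write
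$$s_j=q^{in+j},\qquad A=M_{s_0},\qquad D=M_{s_n}-A.$$
For $1\le j\le n$ and $s=(s_j^2-s_n^2)^{1/2}$, we have
$$M_{s_j}-A=P_sD+(P_sA-A).$$
By (3.10), the last term has norm at most $\sqrt d\,q=\varepsilon/2$.

Stein's maximal theorem for symmetric diffusion semigroups [13, Chapter III] gives $\|\sup_sP_s|f|\|_2\le C\|f\|_2$ on the torus, with an absolute constant. Apply it to $f=\|D\|_{HS}$. It shows that the relatively open set
$$B=\{x\in Q:\ \|M_{s_j}(x)-A(x)\|>\varepsilon\text{ for some }1\le j\le n\}$$
satisfies
$$\mu(B)\le\frac{Cd}{J\varepsilon^2}. \tag{3.13}$$

*Step 2: steep segments meet $B$.* Let $Q_0=[1,4d-1]^d$, so that $\mu(Q_0)\ge1/2$. For $x\in Q_0$, a unit vector $v$ and $1\le j\le n-1$, call $(x,v,j)$ *steep* if
$$|G(x+s_jv)-G(x)-s_jA(x)v|\ge8\varepsilon s_j.$$
For a steep triple, consider $\psi(z)=\|M_{s_{j+1}}(z)-A(z)\|$. Replace $G$ by $P_{s_{j+1}}G$ and use (3.10). The mean of $\psi$ over the segment $[x,x+s_jv]$ is then at least
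$$8\varepsilon-2q-\sqrt d\,q\ge6\varepsilon.$$
Since $\psi\le2$, we have $\psi\ge4\varepsilon$ on a proportion at least $\varepsilon$ of the segment. Over a distance $s_{j+2}$, the function $\psi$ changes by at most $2\sqrt d\,q=\varepsilon$. We conclude:

$(\ast)$ A proportion at least $\varepsilon$ of a steep segment lies at distance greater than $s_{j+2}$ from every point of $Q\setminus B$.

*Step 3: every point starts a steep segment.* Fix an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ elements. Let $x\in Q_0$, $\delta=s_{n-2}$ and $H(z)=G(z)-A(x)z$. The map $H$ is $2$-Lipschitz. There are two cases.

(i) Suppose that $|H'(y)v|\ge\kappa/2$ for all $y\in U(x,\delta)$ and all unit vectors $v$. The matrices $H'(y)$ are square, so they have inverses of norm at most $2/\kappa$. We use the continuation argument of John [7]. Rays from $H(x)$ lift with speed at most $2/\kappa$, so the local inverse of $H$ extends to a $(2/\kappa)$-Lipschitz right inverse $\Psi$ on $U(H(x),\kappa\delta/2)$.

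The ball $U(x,\kappa\delta/4)$ is mapped by $H$ into the domain of $\Psi$. On this ball the set where $\Psi(H(z))=z$ is open, closed and nonempty. Hence
$$|H(z)-H(x)|\ge\frac\kappa2|z-x|\quad\text{for }|z-x|<\kappa\delta/4.$$
Since $s_{n-1}=q\delta<\kappa\delta/4$, the triple $(x,e_1,n-1)$ is steep. By $(\ast)$ and Fubini's theorem, the points for which this triple is steep have measure at most $\mu(B)/\varepsilon$.

(ii) Otherwise $|H'(y)v_0|<\kappa/2$ for some $y\in U(x,\delta)$ and some unit vector $v_0$. Since $R_H=R_G$, (3.9) gives
$$|H(y+s_jv_0)-H(y)|\ge16\varepsilon s_j\qquad(1\le j\le n-3).$$
Replace $y$ by $x$, and $v_0$ by a nearest vector $v$ of the net. This changes the left side by at most $4\delta+2\varepsilon s_j\le4\varepsilon s_j$. So $(x,v,j)$ is steep for all $1\le j\le n-3$, with the same $v$.

*Step 4: case (ii) is rare outside $B$.* Fix $v$ in the net. Let $Z$ be the compact set of $x\in Q_0\setminus B$ such that $(x,v,j)$ is steep for all $1\le j\le n-3$. The sets $Z_j=Z+[0,s_j]v$ decrease with $j$ and lie in $Q$.

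Fix $1\le j\le n-3$ and a line parallel to $v$. Take a maximal disjoint family of the segments $[x,x+s_jv]$, $x\in Z$, on this line. It covers at least a third of the length of $Z_j$ on the line. By $(\ast)$, a proportion $\varepsilon$ of each segment lies outside $Z_{j+2}$. Integrating over the lines gives
$$\mu(Z_{j+2})\le(1-\varepsilon/3)\mu(Z_j).$$
Using this for odd $j$, we obtain $\mu(Z)\le e^{-\varepsilon(n-3)/6}$.

Sum over the net and use (3.11). Together with Step 3, this gives
$$\tfrac12\le\mu(Q_0)\le\mu(B)+\mu(B)/\varepsilon+\tfrac14.$$
Thus $\mu(B)\ge\varepsilon/8$, and (3.13) yields (3.12). $\square$

**Theorem 3.9.** *There is an absolute constant $C$ with the following property. Let $F$ map a ball $U(x_0,\rho)$ of Euclidean $\mathbb R^d$ into $\mathbb R^d$, let $F'(x_0)$ be invertible, and let (2.2) hold with $\ell>0$. Then there are distinct points $x,y$ in the ball such that*
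$$|F'(x_0)^{-1}R_F(x,y)|\le C\,(pd^2\log2d)^{1/5}\,\frac{\ell}{1+p}\,|x-y|^{1+p}.$$

*Proof.* By (2.3), we may assume $pd^2\le1$. Let $\kappa$ be the infimum of $|F'(x_0)^{-1}R_F(x,y)|/(\ell|x-y|^{1+p})$ over distinct points of the ball. Then $\kappa\le1$, and we may assume $\kappa>0$. For small $\tau>0$, define on $Q$
$$G(x)=\frac{F'(x_0)^{-1}R_F(x_0,x_0+\tau x)}{4\ell\tau^{1+p}}.$$
By (2.2),
$$\|G'(x)\|\le\tfrac14|x|^p\le\tfrac14(4d^{3/2})^{1/d^2}\le1.$$
Also $|R_G(x,y)|\ge\frac\kappa4|x-y|^{1+p}\ge\frac{\kappa}{4e}|x-y|$ when $|x-y|\ge e^{-1/p}$. Lemma 3.8 with $N=1/p$ gives $\kappa^5\le Cpd^2\log2d$. Enlarging $C$ completes the proof. $\square$

**Remark 3.10.** By (2.6), Theorem 3.9 gives a right-hand side and a Newton step for which the error bound derived from (2.3) improves by the stated factor. We do not claim that this factor is optimal. We have not determined $m(p,d)$ exactly. Nor have we decided whether, for fixed $d$ and arbitrarily small $p$, all roots can be $p$-slow when all $d$ equations are rough.

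## 4. Examples

**Example 4.1.** The system of [1, Example 4.1] discretizes $v''+v^{3/2}=0$, $v(0)=v(1)=0$. Its components are
$$F_i(v)=v_{i-1}-2v_i+v_{i+1}+101^{-2}v_i^{3/2},\qquad1\le i\le100,$$
with $v_0=v_{101}=0$. Let $K$ be a compact set of positive vectors at which $F'$ is invertible. Since $F$ is analytic near $K$, no point of $K$ is $\frac12$-slow.

Add an arbitrary $C^1$ term to one equation. By Theorem 3.4, the regular positive roots that are $\frac12$-slow form a set of packing dimension at most $51.5$ in $\mathbb R^{100}$.

Now take $G:\mathbb R^{100}\to\mathbb R^4$ from Lemma 3.3 with $p=1/2$, and instead add $\varepsilon G$ to four equations. For every sufficiently small $\varepsilon\ne0$, the derivative remains invertible near $K$. Since $R_F(x,y)=O(|x-y|^2)$ there, (2.6) and (3.2) show that *every* point of $K$ is $\frac12$-slow.

Table 1 lists the bounds (3.8) for systems of this size.

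| $p$ | $3/4$ | $1/2$ | $2/5$ | $3/10$ | $3/20$ | $1/10$ |
|---|---|---|---|---|---|---|
| necessary | 2 | 2 | 3 | 4 | 7 | 10 |
| sufficient | 3 | 4 | 4 | 5 | 8 | 12 |

TABLE 1. Numbers of rough equations for which all roots can be $p$-slow, with $d=100$.

**Example 4.2.** For $m=1$, Theorem 3.4 gives the dimension bound $dp+1+p$. We show that it cannot be lowered below $dp$.

Let $k\ge4$ and $\rho=k^{-1/p}$. Form a Cantor set in $[0,1]$ by repeatedly replacing each interval with $k$ equally spaced subintervals of relative length $\rho$, the outer two sharing its endpoints. Let $\nu$ give mass $k^{-n}$ to each interval of level $n$. Let $Z$ consist of the points of the Cantor set that never lie in a first or last subinterval. The product $Z^d$ is self-similar, of dimension $dp\log(k-2)/\log k$.

Let $\varphi'(t)=\nu((-\infty,t])$. This function is bounded and $p$-Hölder. The remainder $R_\varphi(s,t)$ is the integral of $|t-\xi|\,d\nu(\xi)$ over the interval between $s$ and $t$, so it is nonnegative.

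Suppose that $t\in Z$ and $\rho^n\le|s-t|<\rho^{n-1}$. Consider the level $n$ interval containing $t$. Its first or last subinterval lies between $s$ and $t$. That subinterval has mass $\rho^{p(n+1)}$, and its distance from $t$ is at least a fixed multiple of $\rho^n$. Hence $R_\varphi(s,t)\ge c|s-t|^{1+p}$, with $c>0$ depending only on $k$ and $p$.

For small $\varepsilon>0$, the map
$$F(x)=x+\varepsilon\Big(\sum_{i=1}^d\varphi(x_i)\Big)e_1$$
has invertible derivative and one rough equation, and $Z^d\subseteq S_p(F)$. As $k\to\infty$, the dimension of $Z^d$ tends to $dp$.
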